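\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\DeclareMathOperator{\diag}{diag}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf Sharp Uniform Convergence Rates for the Multi-Layer SIS Model\\ with an Infrastructure Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the time that a susceptible-infected-susceptible (SIS) disease needs to settle on a population network coupled to an infrastructure network. Par\'e et al.\ proved that, above the epidemic threshold, this model has a globally asymptotically stable endemic state if the network is strongly connected and the pathogen decays in every resource. We drop strong connectivity, ask only that every resource drain to one with decay, and obtain explicit rates that hold below, at, and above the threshold. They apply to initial states between $e^{-L}$ times the greatest equilibrium and the fully infected state.
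First, for $L\ge2$, the error in every group is at most $3\kappa(L\tau/(\kappa t))^{2^{1-\ell}}$. Here $\tau$ is a generation time scale, $\kappa\ge1$ bounds the coupling between groups, and $\ell$ is the number of groups on a longest transmission path.
Second, when within-group transmission is allowed, the exponent is optimal for every directed graph, and we find the exact asymptotic constant of the slowest decay.
Third, on strongly connected networks above the threshold, drainage is necessary and sufficient for a globally stable endemic state.
Fourth, if transmission is reciprocal, a weighted cubic mean of the errors is at most $(4+L)\tau/t$, whatever the infection rates and the number of groups. No higher mean admits such a bound.
\end{abstract}

\section{Introduction}
An endemic level is a useful forecast only if the disease comes close to it within the period being forecast. A stability theorem identifies the limit but does not say when it is reached. Since infection rates are seldom known accurately, one would like a bound on this time that depends on them as little as possible.

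Networked susceptible-infected-susceptible (SIS) models go back to Lajmanovich and Yorke \cite{LY}. On a strongly connected network, either the disease dies out or all nonzero solutions approach one endemic state. This dichotomy is shared by a large class of cooperative systems \cite{Smith86}. Networks that are not strongly connected are treated in \cite{KBG,DLZ}.

For pathogens that also travel through water or over surfaces, a shared resource is attached to the population in \cite{Janson}, and a network of resources in \cite{Pare}. The latter is the layered networked susceptible-infected-water-susceptible (SIWS) model. The main result on it, \cite[Theorem~2]{Pare}, gives existence, uniqueness, and global asymptotic stability of the endemic state above the threshold. It assumes strong connectivity and pathogen decay in every resource, and it gives no rate. Endemic behavior with non-decaying resources is simulated there and left open. Later work treats discrete time \cite{Cui}, competing viruses \cite{Gracy}, and mitigation \cite{Caiza}.

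Rates that are uniform over networks are recent, and those known to us concern the model without infrastructure. Persoons et al.\ \cite{PSPV} conjectured that, on an undirected graph with unit healing rates, a prevalence decaying to its steady state from above is within $1/(1+t)$ of it. This was proved in an anonymous preprint of November 2026 \cite{Anon}, which we know through the account of Persoons and Van Mieghem \cite{PVM}. Below the threshold, that work also allows unequal healing rates and gives a finer exponential envelope. It shows numerically that the bound fails on directed graphs. Thus these bounds do not cover directed transmission, transit through an infrastructure, or growth towards the endemic state from below. We treat all three.

{\em Paper Contributions:} We assume that every resource drains to one in which the pathogen decays. Our rates hold for initial states between a positive multiple of the greatest equilibrium and the fully infected state.
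\begin{enumerate}[label=(\roman*)]
\item We bound the error in every group by an explicit multiple of $t^{-2^{1-\ell}}$, where $\ell$ is the number of groups on a longest transmission path. Neither connectivity nor the distance to the threshold enters; see Theorem~\ref{thm:rate}.
\item For every directed graph, with within-group transmission allowed, we show that this exponent is optimal and find the exact asymptotics of the slowest decay; see Theorem~\ref{thm:sharp}.
\item On strongly connected networks above the threshold, we show that drainage is necessary and sufficient for the conclusion of \cite[Theorem~2]{Pare}; see Theorem~\ref{thm:endemic}.
\item For reciprocal transmission, we prove two-sided bounds of order $1/t$ on the mean error that involve neither the infection rates nor the number of groups; see Theorem~\ref{thm:recip}.
\end{enumerate}
As an auxiliary result, we find the exact worst case, over undirected networks without infrastructure, of the transition time defined in \cite{PSPV}; see Proposition~\ref{prop:time}.

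It is well known that the decay exponent halves at each link of a one-way chain of critical populations, both for branching processes \cite{FN} and for mean-field contact processes \cite{THH}. Our extremal examples are built on that chain. What is new in (i) and (ii) is that no choice of rates, even one that is tuned to the time $t$ and contains feedback, is asymptotically slower.

{\em Paper Organization:} Section~\ref{sec:model} gives the model and the questions. Section~\ref{sec:general} treats general networks, and Section~\ref{sec:recip} reciprocal ones. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

{\em Notation:} We write $[n]=\{1,\dots,n\}$, and $\0$, $\1$ for the constant vectors. Inequalities and the positive part $v^+$ are entrywise, and $a\gg b$ means strict inequality in every entry. A square matrix $M$ has spectral radius $\rho(M)$, spectral abscissa $s(M)$, and submatrices $M_{ST}$. It is Metzler if its off-diagonal entries are nonnegative. We write $a\sim b$ if $a/b\to1$, and $\E$ for expectation.

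\section{The Model}\label{sec:model}
\subsection{The layered networked SIWS model}
There are $n\ge1$ groups and $m\ge0$ resources. Let $x_i$ be the infected fraction of group $i$, and $w_j$ the contamination of resource $j$. With $X=\diag(x)$, the model of \cite{Pare} is
\begin{equation}\label{eq:model}
\dot x=-Dx+(I-X)(Bx+B_ww),\qquad \dot w=-Hw+C_wx,\qquad H=D_w-A_w .
\end{equation}
The matrices $D=\diag(\delta_i)$ and $D_w=\diag(\delta_j^w)$ hold the healing and decay rates. The matrices $B=[\beta_{ij}]$, $B_w$, and $C_w$ hold the group-to-group, resource-to-group, and group-to-resource rates. For $i\neq j$, the entry $[A_w]_{ij}$ is the rate of flow from resource $j$ to resource $i$, and $\1^\top A_w=\0^\top$.

We abbreviate \eqref{eq:model} as $\dot z=F(z)$, with $z=(x,w)$ in $\mathcal D=[0,1]^n\times[0,\infty)^m$. Let $A_w^d$ be the diagonal part of $A_w$, and set
\[
B_f=\begin{bmatrix}B&B_w\\ C_w&A_w-A_w^d\end{bmatrix},\qquad
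D_f=\begin{bmatrix}D&0\\0&D_w-A_w^d\end{bmatrix}.
\]
The reproduction number of \cite{Pare} is $\rho(D_f^{-1}B_f)$.

\subsection{Problem Statements}
We study the following questions for \eqref{eq:model}.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} Is there a convergence rate that is uniform across the threshold?
\item\label{q2} How slow can convergence be on a given transmission graph?
\item\label{q3} Exactly which patterns of decay allow a globally stable endemic state?
\item\label{q4} When is there a rate that is independent of the number of groups?
\end{enumerate}

\subsection{Positivity and Drainage Assumptions}
\begin{assum}\label{as:pos}
All rates are nonnegative, and the diagonal of $D_f$ is positive.
\end{assum}
\begin{assum}[Drainage]\label{as:drain}
From every resource, a path of positive flows, possibly of length zero, leads to a resource $j$ with $\delta_j^w>0$.
\end{assum}

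Under Assumption~\ref{as:pos}, the set $\mathcal D$ is positively invariant \cite[Lemma~1]{Pare} and the system is cooperative on it. We use two standard consequences \cite[Chapter~3]{Smith95}. The first is comparison: if two curves in $\mathcal D$ satisfy $\dot z\le F(z)$, $\dot{\hat z}\ge F(\hat z)$, and $z(0)\le\hat z(0)$, then $z(t)\le\hat z(t)$ for $t\ge0$. The second is that a solution with $F(z(0))\le\0$ is nonincreasing.

Assumption~\ref{as:drain} is the usual criterion for $s(-H)<0$ \cite{JS}. It gives $H^{-1}=\int_0^\infty e^{-sH}ds\ge0$, so we may define the next-generation matrix
\[
K=D^{-1}(B+B_wH^{-1}C_w).
\]
The \emph{transmission graph} has vertex set $[n]$ and an edge $j\to i$ whenever $i\ne j$ and $K_{ij}>0$. Paths are directed and do not repeat vertices. The equilibria of \eqref{eq:model} are given by $x=(I-X)Kx$ and $w=H^{-1}C_wx$. The next lemma is standard; compare \cite{DLZ}.

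\begin{lem}\label{lem:eq}
Let $M\ge0$ be an $n\times n$ matrix. The equation $x=(I-X)Mx$ has a greatest solution $\xi(M)$ in $[0,1]^n$, and this solution dominates every $x\in[0,1]^n$ with $x\le(I-X)Mx$. Moreover, $\xi(M)\ll\1$, the map $\xi$ is nondecreasing, and $\rho((I-\diag\xi(M))M)\le1$. If $\rho(M)\le1$, then $\xi(M)=\0$.
\end{lem}
\textit{Proof:} Apply Tarski's fixed point theorem to the monotone map $x\mapsto\big((Mx)_i/(1+(Mx)_i)\big)_i$. This gives everything except the two spectral claims.

Let $S$ be the support of $\xi=\xi(M)$, and $Z$ its complement. Then $M_{ZS}=0$, so $(I-\diag\xi)M$ is block triangular. Its block on $S$ fixes $\xi_S\gg\0$ and so has spectral radius one. Its block on $Z$ is $M_{ZZ}$. If $\rho(M_{ZZ})>1$, a small multiple of a nonnegative Perron vector, extended by zero, satisfies $x\le(I-X)Mx$. This contradicts $\xi_Z=\0$. Finally, if $S\neq\emptyset$, then $M_{SS}\xi_S\gg\xi_S$, so $\rho(M)>1$.~$\square$

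The greatest equilibrium $\tilde z$ and the \emph{fully infected state} $\bar z$ are
\[
\tilde z=(\tilde x,\tilde w)=(\xi(K),H^{-1}C_w\xi(K)),\qquad \bar z=(\1,H^{-1}C_w\1).
\]
Since $F(\bar z)\le\0$, the solution from $\bar z$ is nonincreasing. We put $\tilde X=\diag(\tilde x)$ and, for $L>0$,
\[
\mathcal D_L=\{z: e^{-L}\tilde z\le z\le\bar z\}.
\]
When $\tilde z\neq\0$, a uniform rate needs some lower bound on the initial state, because $\0$ is an equilibrium.

\subsection{The Generation Time Scale}
For $K_{ij}>0$, the \emph{transit time} from group $j$ to group $i$ is a random variable $\sigma_{ij}$. It has mass $\beta_{ij}/(\delta_iK_{ij})$ at zero and density $[B_we^{-sH}C_w]_{ij}/(\delta_iK_{ij})$ on $s>0$.

Let $\delta,\mu>0$, and let $k\ge0$ be an integer. Denote by $\Theta_k$ a sum of $k$ independent exponential variables of rate $\mu$, with $\Theta_0=0$. We say that the model has \emph{profile} $(\delta,k,\mu)$ if $\delta_i\ge\delta$ for all $i$, and every transit time satisfies $\Pr(\sigma_{ij}>s)\le\Pr(\Theta_k>s)$ for all $s\ge0$. The associated time scale is
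\[
\tau=1/\delta+k/\mu .
\]
Without infrastructure we may take $k=0$. The next lemma supplies a profile in every other case. It is a form of the Erlang bound for phase-type laws \cite{He}, and we include a direct proof.

\begin{lem}\label{lem:profile}
Under Assumptions~\ref{as:pos} and~\ref{as:drain}, a model with $m\ge1$ has profile $(\min_i\delta_i,\,m,\,-s(-H))$.
\end{lem}
\textit{Proof:} See Appendix.~$\square$

Hence $\tau$ can always be chosen without knowing $B$, $B_w$, or $C_w$. We shall compare every network with a \emph{reference model}, in which one group reinfects itself through $k$ resources in series:
\begin{equation}\label{eq:ref}
\dot\omega_0=\delta\big[(1-\omega_0)R\,\omega_k-\omega_0\big],\qquad
\dot\omega_r=\mu(\omega_{r-1}-\omega_r),\quad r\in[k].
\end{equation}
Let $\phi_R$ be the component $\omega_0$ of the solution that starts at $\1$, and put $\phi=\phi_1$. For $k=0$, we have $\phi(t)=1/(1+\delta t)$.

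\begin{lem}\label{lem:ref}
Let $R=1$ and $\psi(t)=2\tau/(2\tau+t)$. The solution of \eqref{eq:ref} from $\1$ is nonincreasing and satisfies
\[
0<\phi\le\psi,\qquad \phi\le\omega_r\le2\psi\quad(0\le r\le k),\qquad \lim_{t\to\infty}t\phi(t)=\tau .
\]
\end{lem}
\textit{Proof:} See Appendix.~$\square$

\section{Stability Analysis of the Equilibria}\label{sec:general}
\subsection{Uniform Convergence}
Given $\kappa>0$, define
\[
\Psi_1(\eta)=\eta,\qquad \Psi_{r+1}(\eta)=\eta+\sqrt{\kappa\Psi_r(\eta)} .
\]
These functions increase with $\eta$ and with $r$. Induction, using $1+\sqrt3\le3$, gives
\begin{equation}\label{eq:Psi}
\Psi_r(\eta)\le3\kappa(\eta/\kappa)^{2^{1-r}}\quad(0<\eta\le\kappa),\qquad
\Psi_r(\eta)\sim\kappa(\eta/\kappa)^{2^{1-r}}\quad(\eta\to0).
\end{equation}
Our first main result is the following.

\begin{thm}\label{thm:rate}
Consider \eqref{eq:model} under Assumptions~\ref{as:pos} and~\ref{as:drain}, with profile $(\delta,k,\mu)$. Suppose that $\sum_{j\ne i}K_{ij}\le\kappa$ for every $i$, and that no path of the transmission graph has more than $\ell$ vertices. Let $z(0)\in\mathcal D$, $i\in[n]$, and $t,L>0$.
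\begin{enumerate}[label=(\roman*)]
\item If $z(0)\le\bar z$, then $x_i(t)-\tilde x_i\le\Psi_\ell(\phi(t))$.
\item If $z(0)\ge e^{-L}\tilde z$, then $\tilde x_i-x_i(t)\le\Psi_\ell(L\tau/t)$.
\end{enumerate}
In particular, if $\kappa\ge1$, $L\ge2$, and $z(0)\in\mathcal D_L$, then
\begin{equation}\label{eq:main}
\max_i|x_i(t)-\tilde x_i|\le3\kappa\Big(\frac{L\tau}{\kappa t}\Big)^{2^{1-\ell}} .
\end{equation}
\end{thm}
\textit{Proof:} See Appendix.~$\square$

Theorem~\ref{thm:rate} answers Question~\ref{q1}. One can always take $\ell=n$, so the number of resources does not affect the exponent. Links may be arbitrarily weak, and within-group rates may be arbitrarily large. The contamination converges too, since $w-\tilde w$ is the response of a stable linear system to $x-\tilde x$.

\subsection{The Slowest Networks}
Fix a profile, a number $\kappa>0$, and a directed graph $\mathcal G$ on $[n]$ whose longest path has $\ell$ vertices. Let $\mathcal M$ be the class of models, with any number of resources, that satisfy the hypotheses of Theorem~\ref{thm:rate} and whose transmission graph is contained in $\mathcal G$. The diagonal of $K$ is unrestricted. Define the worst excess and the worst deficit by
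\[
E^+(t)=\sup\max_i\,(x_i(t)-\tilde x_i),\qquad E_L^-(t)=\sup\max_i\,(\tilde x_i-x_i(t)),
\]
where the suprema run over $\mathcal M$ and $z(0)\in\mathcal D_L$.

\begin{thm}\label{thm:sharp}
Let $\gamma=2^{1-\ell}$. Then
\[
\lim_{t\to\infty}\frac{E^+(t)}{\kappa(\tau/(\kappa t))^{\gamma}}=1,\qquad
c_L\le\liminf_{t\to\infty}\frac{E_L^-(t)}{\kappa(L\tau/(\kappa t))^{\gamma}}
\le\limsup_{t\to\infty}\frac{E_L^-(t)}{\kappa(L\tau/(\kappa t))^{\gamma}}\le1 .
\]
Here $c_L=\sup_{0<h<L}(1-e^{-\gamma h})(1-h/L)^\gamma$ is positive and tends to $1$ as $L\to\infty$. If $\mathcal G$ is strongly connected, the same conclusions hold when $\mathcal M$ is restricted to models with $B_f$ irreducible, all $\delta^w_j>0$, and $\rho(D_f^{-1}B_f)>1$.
\end{thm}
\textit{Proof:} See Appendix.~$\square$

Theorem~\ref{thm:sharp} answers Question~\ref{q2}. The worst-case time for the excess to fall below $\varepsilon$ is asymptotic to $(\tau/\kappa)(\kappa/\varepsilon)^{2^{\ell-1}}$ as $\varepsilon\to0$. An individual model may converge exponentially fast. The last assertion shows that the hypotheses of \cite[Theorem~2]{Pare} nevertheless allow no better uniform rate.

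\subsection{Analysis of the Endemic Behavior}
We now return to arbitrary nonzero initial states.

\begin{thm}\label{thm:endemic}
Let Assumption~\ref{as:pos} hold, let $B_f$ be irreducible, and let $\rho(D_f^{-1}B_f)>1$.
\begin{enumerate}[label=(\roman*)]
\item If Assumption~\ref{as:drain} holds, then $\tilde z\gg\0$ is the only nonzero equilibrium in $\mathcal D$. It is asymptotically stable and attracts $\mathcal D\setminus\{\0\}$. Every nonzero solution enters some $\mathcal D_L$ in finite time.
\item If Assumption~\ref{as:drain} fails, then $\1^\top w(t)\to\infty$ for every nonzero solution in $\mathcal D$. In particular, there is no endemic equilibrium.
\end{enumerate}
\end{thm}
\textit{Proof:} See Appendix.~$\square$

Theorem~\ref{thm:endemic} answers Question~\ref{q3} and settles the case left open in \cite[Section~III-D]{Pare}. The entry time and the value of $L$ depend on the model and the initial state. We derive part (i) from Theorem~\ref{thm:rate}. Its qualitative content is also within reach of the classical methods of \cite{Smith86}.

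\section{Reciprocal Networks}\label{sec:recip}
We call the model \emph{reciprocal} if $\pi_iK_{ij}=\pi_jK_{ji}$ for all $i,j$, for some probability vector $\pi\gg\0$. For example, if $\diag(N)B_f$ is symmetric for some $N\gg\0$, then the model is reciprocal with $\pi_i$ proportional to $N_i\delta_i$. We measure errors by the means $\|v\|_p=(\sum_i\pi_i|v_i|^p)^{1/p}$, which are nondecreasing in $p$.

\begin{thm}\label{thm:recip}
Consider a reciprocal model under Assumptions~\ref{as:pos} and~\ref{as:drain}, with profile $(\delta,k,\mu)$. Put $R_*=\rho((I-\tilde X)K(I-\tilde X))$, which is at most one. Let $z(0)\in\mathcal D$ and $t,L>0$.
\begin{enumerate}[label=(\roman*)]
\item If $z(0)\le\bar z$, then $\|(x(t)-\tilde x)^+\|_2\le\phi_{R_*}(t)\le\phi(t)$ and $\|(x(t)-\tilde x)^+\|_3\le4\tau/t$.
\item If $z(0)\ge e^{-L}\tilde z$, then $\|(\tilde x-x(t))^+\|_3\le L\tau/t$.
\end{enumerate}
In particular, $\|x(t)-\tilde x\|_3\le(4+L)\tau/t$ for $z(0)\in\mathcal D_L$.
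\end{thm}
\textit{Proof:} See Appendix.~$\square$

Theorem~\ref{thm:recip} answers Question~\ref{q4} for reciprocal networks. The bound $\phi(t)$ is attained at every time by the reference model with $R=1$. The coefficient $L$ in (ii) is asymptotically optimal for large $L$, by Theorem~\ref{thm:sharp} with $n=1$. Section~\ref{sec:ex} shows that the cubic mean cannot be replaced by a higher one.

\begin{rem}
Let $m=0$, $D=I$, and $B=B^\top$. Then the first bound in (i) implies both conjectures of \cite{PSPV}. It also implies the subthreshold envelope $(1-R)/(e^{(1-R)t}-R)$, with $R=\rho(B)$. These prevalence bounds are due to \cite{Anon,PVM}. It is also reported in \cite{PVM} that single nodes can decay as slowly as $n^{1/3}/t$, which is the order allowed by our cubic bound.
\end{rem}

In the setting of this remark, the \emph{upper-transition time} of \cite{PSPV} is the time needed to bring the prevalence within $r$ of its steady value from every $x(0)\in[r,1]^n$. It involves growth as well as decay. Theorem~\ref{thm:recip} gives a bound of order $r^{-1}\log(1/r)$ for small $r$. A separate argument removes the logarithm and gives the exact worst case.

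\begin{prop}\label{prop:time}
Let $m=0$, $D=I$, $B=B^\top\ge0$, and $0<r<1$. If $x(0)\in[r,1]^n$, then
\[
\Big|\frac1n\sum_i(x_i(t)-\tilde x_i)\Big|\le r\qquad\text{for all }t\ge\frac{1-r}{r}.
\]
No smaller time works for all such $B$ and $x(0)$.
\end{prop}
\textit{Proof:} See Appendix.~$\square$

\section{Examples}\label{sec:ex}
Both examples have $m=0$, $D=I$, $\rho(B)=1$, and $x(0)=\1$. Hence $\tau=1$, $\tilde x=\0$, and $x$ is nonincreasing.

First, take five groups with $\beta_{ii}=1$, $\beta_{i,i-1}=1$, and no other links. Then $x_1=1/(1+t)$, and $\dot x_i\le0$ gives $x_{i-1}\le x_i^2/(1-x_i)$. So $x_5\le1/10$ forces $x_4\le1/90$ and $x_3\le1/8010$, and two more steps give $t>4\cdot10^{15}$. On any reciprocal network with the same profile, the root-mean-square excess is at most $1/10$ by time $t=9$.

Second, for $T\ge1$ take
\[
B=\begin{bmatrix}1-1/T&T^{-2}\\ T&0\end{bmatrix},\qquad \pi=\frac{(T^3,1)}{1+T^3}.
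\]
This model is reciprocal, and $B$ has eigenvalues $1$ and $-1/T$. From $\dot x_1\ge-x_1/T-x_1^2$ we get $1/x_1(T)\le e+(e-1)T\le5T$. Then $\dot x_2\le0$ gives $x_2(T)\ge1/6$. Therefore $T\|x(T)\|_p\ge T(1+T^3)^{-1/p}/6$, which is unbounded in $T$ for every $p>3$.

\section{Conclusion}\label{sec:concl}
We have strengthened the stability theorem for the layered networked SIWS model to explicit estimates that hold uniformly across the threshold, for drained infrastructures and initial states in $\mathcal D_L$. The worst-case exponent is set by the longest transmission path. Reciprocity restores the order $1/t$ for means up to the cubic one. On strongly connected networks above the threshold, drainage is exactly what a stable endemic state requires.

We have not determined the exact constant of the worst deficit for fixed $L$, or the optimal exponent when within-group transmission is forbidden. It would also be useful to have sharp bounds on the time in which an outbreak started in one group reaches $\mathcal D_L$.

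\begin{thebibliography}{99}
\bibitem{LY} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol. 28, pp. 221--236, 1976.
\bibitem{Smith86} H. L. Smith, ``Cooperative systems of differential equations with concave nonlinearities,'' \emph{Nonlinear Anal.}, vol. 10, pp. 1037--1052, 1986.
\bibitem{KBG} A. Khanafer, T. Ba\c{s}ar, and B. Gharesifard, ``Stability of epidemic models over directed graphs: A positive systems approach,'' \emph{Automatica}, vol. 74, pp. 126--134, 2016.
\bibitem{DLZ} J.-F. Delmas, K. Lefki, and P.-A. Zitt, ``Infinite dimensional metapopulation SIS model with generalized incidence rate,'' arXiv:2408.00034, 2024.
\bibitem{Janson} A. Janson, S. Gracy, P. E. Par\'e, H. Sandberg, and K. H. Johansson, ``Networked multi-virus spread with a shared resource: Analysis and mitigation strategies,'' arXiv:2011.07569, 2020.
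\bibitem{Pare} P. E. Par\'e, A. Janson, S. Gracy, J. Liu, H. Sandberg, and K. H. Johansson, ``Multi-layer SIS model with an infrastructure network,'' arXiv:2109.09493, 2021.
\bibitem{Cui} S. Cui, F. Liu, H. Jard\'on-Kojakhmetov, and M. Cao, ``Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources,'' arXiv:2206.07425, 2022.
\bibitem{Gracy} S. Gracy, Y. Wang, P. E. Par\'e, and C. A. Uribe, ``Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network,'' arXiv:2303.08859, 2023.
\bibitem{Caiza} J. I. Caiza, J. Qin, and P. E. Par\'e, ``Local reproduction numbers for analysis and optimal mitigation of epidemic processes,'' arXiv:2610.09066, 2026.
\bibitem{PSPV} R. Persoons, M. Sensi, B. Prasse, and P. Van Mieghem, ``Transition from time-variant to static networks: Timescale separation in $N$-intertwined mean-field approximation of susceptible-infectious-susceptible epidemics,'' \emph{Phys. Rev. E}, vol. 109, 034308, 2024.
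\bibitem{Anon} Anonymous, ``How fast does an epidemic die out on a network? Sharp decay envelopes for mean-field SIS epidemics and a proof of the Persoons--Sensi--Prasse--Van Mieghem conjectures,'' preprint, November 2026.
\bibitem{PVM} R. Persoons and P. Van Mieghem, ``The NIMFA conjecture -- a proof for humans,'' arXiv:2612.34343, 2026.
\bibitem{FN} J. Foster and P. Ney, ``Decomposable critical multi-type branching processes,'' \emph{Sankhy\=a Ser. A}, vol. 38, pp. 28--37, 1976.
\bibitem{THH} U. C. T\"auber, M. J. Howard, and H. Hinrichsen, ``Multicritical behavior in coupled directed percolation processes,'' \emph{Phys. Rev. Lett.}, vol. 80, pp. 2165--2168, 1998.
\bibitem{Smith95} H. L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.
\bibitem{JS} J. A. Jacquez and C. P. Simon, ``Qualitative theory of compartmental systems,'' \emph{SIAM Rev.}, vol. 35, pp. 43--79, 1993.
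\bibitem{He} Q.-M. He, G. Horv\'ath, I. Horv\'ath, and M. Telek, ``Moment bounds of PH distributions with infinite or finite support based on the steepest increase property,'' \emph{Adv. Appl. Probab.}, vol. 51, 2019.
\bibitem{AN} K. B. Athreya and P. E. Ney, \emph{Branching Processes}. Springer, 1972.
\bibitem{BO} H. Brezis and L. Oswald, ``Remarks on sublinear elliptic equations,'' \emph{Nonlinear Anal.}, vol. 10, pp. 55--64, 1986.
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:profile}}
Fix $\mu>0$. Say that an integrable function $f\ge0$ on $[0,\infty)$ has \emph{type} $k$ if
\[
\int_s^\infty f\le\Pr(\Theta_k>s)\int_0^\infty f\qquad\text{for all }s\ge0 .
\]
Nonnegative combinations preserve type, convolution adds types, and type $k$ implies type $k+1$. It suffices to prove the following claim: if $-H$ is any $m\times m$ Metzler matrix with $s(-H)\le-\mu$, then every entry of $p(t)=e^{-tH}$ has type $m$.

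Fix $j$, and let $H'$ be $H$ with row and column $j$ deleted. If $m>1$, then $-H'$ is Metzler and $s(-H')\le-\mu$, so $(H')^{-1}\ge0$.

We first treat $p_{jj}$. For $0<\mu'<\mu$, let $h=(H-\mu'I)^{-1}\1\gg\0$. Then $Hh\ge\mu'h$, so $e^{-sH}h\le e^{-\mu's}h$. Let $g$ be column $j$ of $H^{-1}$. The vector $v=(g_j/h_j)h-g$ has $v_j=0$ and $(Hv)_i\ge0$ for $i\ne j$. Hence $v\ge\0$, and
\[
\int_s^\infty p_{jj}=[e^{-sH}g]_j\le e^{-\mu's}g_j=e^{-\mu's}\int_0^\infty p_{jj}.
\]
Letting $\mu'\to\mu$ shows that $p_{jj}$ has type one.

By variation of constants, the other entries of column $j$ of $p$ form the convolution of $p_{jj}$ with $e^{-tH'}a$, where $a=(-H_{ij})_{i\ne j}\ge\0$. The claim follows by induction on $m$.~$\square$

\subsection*{Proof of Lemma~\ref{lem:ref}}
System \eqref{eq:ref} is an instance of \eqref{eq:model} with $\bar z=\1$, so the solution is nonincreasing. It is positive because $\dot\phi\ge-\delta\phi$ and $\dot\omega_r\ge-\mu\omega_r$. Extend $\phi$ and $\psi$ by the value $1$ to negative times. Then $\omega_r(t)=\E\phi(t-\Theta_r)$, so $\phi\le\omega_1\le\dots\le\omega_k$.

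Put $c=2\tau$ and $T=c+t$, where $t\ge0$. For all $s\ge0$,
\[
\psi(t-s)\le\frac cT+\frac{cs}{T^2}+\frac{s^2}{T^2}.
\]
Indeed, for $s\le t$ the left side equals $c/T+cs/T^2+cs^2/(T^2(T-s))$, and $T-s\ge c$. For $s\geq t$ the left side is constant and the right side increases.

Since $\E\Theta_k=\tau-1/\delta$ and $\E\Theta_k^2=k(k+1)/\mu^2\le2\tau^2$, we obtain
\[
\E\psi(t-\Theta_k)\le\psi+\Big(1-\frac1{c\delta}\Big)\psi^2\le2\psi .
\]
Therefore $\delta[(1-\psi)\E\psi(t-\Theta_k)-\psi]\le-\psi^2/c=\dot\psi$. So $(\E\psi(t-\Theta_r))_{r=0}^k$ is a supersolution of \eqref{eq:ref}, which gives $\phi\le\psi$ and $\omega_r\le2\psi$.

From $\omega_k\ge\phi$ we get $0\ge\dot\phi\ge-\delta\phi^2$, and so $\dot\phi/\phi\to0$. The ratios $q_r=\omega_r/\phi$ satisfy $q_0=1$ and $\dot q_r=\mu q_{r-1}-(\mu+\dot\phi/\phi)q_r$. By induction, $q_r\to1$. Thus $V=\phi/\delta+\sum_{r=1}^k\omega_r/\mu$ satisfies $V\sim\tau\phi$. Since $\dot V=-\phi\,\omega_k$, the derivative of $1/V$ tends to $\tau^{-2}$. Hence $V\sim\tau^2/t$ and $\phi\sim\tau/t$.~$\square$

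\subsection*{Proof of Theorem~\ref{thm:rate}}
We use three lemmas. The first turns the excess over $\tilde x$ into an epidemic at or below the threshold. It is analogous to conditioning a branching process on extinction \cite{AN}.

\begin{lem}\label{lem:above}
Let Assumptions~\ref{as:pos} and~\ref{as:drain} hold, with profile $(\delta,k,\mu)$, and let $z(0)=\bar z$. Put $y=(I-\tilde X)^{-1}(x-\tilde x)$, with $y(t)=\1$ for $t<0$, and $K'=(I-\tilde X)K(I-\tilde X)$. Then $\rho(K')\le1$, the function $y$ is nonincreasing with values in $[0,1]^n$, and $x-\tilde x\le y$. For $t\geq0$,
\begin{equation}\label{eq:y}
\dot y_i\le\delta\big[(1-y_i)u_i-y_i\big],\qquad\text{where } u(t)=K'\,\E y(t-\Theta_k).
\end{equation}
\end{lem}
\textit{Proof:} Lemma~\ref{lem:eq} gives $\rho(K')\le\rho((I-\tilde X)K)\le1$. The solution $z$ is nonincreasing and stays above $\tilde z$, which gives the stated properties of $y$. By the choice of $w(0)$,
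\[
w(t)-\tilde w=\int_0^\infty e^{-sH}C_w(I-\tilde X)y(t-s)\,ds .
\]
Insert this in \eqref{eq:model}, and use $1-x_i=(1-\tilde x_i)(1-y_i)$ and the equilibrium equation. The result is
\[
\dot y_i=\frac{\delta_i}{1-\tilde x_i}\Big[(1-y_i)\sum_jK'_{ij}\,\E y_j(t-\sigma_{ij})-y_i\Big].
\]
The bracket is nonpositive, so replacing its prefactor by $\delta$ gives an upper bound. Since $y_j(t-s)$ is nondecreasing in $s$, we may then replace $\sigma_{ij}$ by $\Theta_k$.~$\square$

The second lemma bounds a solution from below by an equilibrium with weaker transmission.

\begin{lem}\label{lem:below}
Let Assumptions~\ref{as:pos} and~\ref{as:drain} hold, with profile $(\delta,k,\mu)$. If $z(0)\in\mathcal D$ and $z(0)\ge e^{-L}\tilde z$, then $x(t)\ge\xi(e^{-L\tau/t}K)$ for every $t>0$.
\end{lem}
\textit{Proof:} Put $\lambda=L/t$ and $K_\lambda=(D+\lambda I)^{-1}(B+B_w(H+\lambda I)^{-1}C_w)$. The entries of $K_\lambda$ are $K_{ij}(1+\lambda/\delta_i)^{-1}\E e^{-\lambda\sigma_{ij}}$. Since $\E\sigma_{ij}\le k/\mu$, Jensen's inequality gives $e^{-\lambda\tau}K\le K_\lambda\le K$.

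The point $z^\lambda=(\xi(K_\lambda),(H+\lambda I)^{-1}C_w\xi(K_\lambda))$ satisfies $z^\lambda\le\tilde z$ and $F(z^\lambda)=\lambda z^\lambda$. Also, $F(\theta z)\ge\theta F(z)$ for $\theta\in[0,1]$ and $z\in\mathcal D$. Hence $s\mapsto e^{\lambda s-L}z^\lambda$ is a subsolution on $[0,t]$ that starts below $z(0)$. It follows that $x(t)\ge\xi(K_\lambda)\ge\xi(e^{-\lambda\tau}K)$.~$\square$

Both parts of the theorem will reduce to the following algebraic statement.

\begin{lem}\label{lem:path}
Let $K$, $\kappa$, and $\ell$ be as in Theorem~\ref{thm:rate}. Let $0\le M\le K$ with $\rho(M)\le1$, and let $0<\eta<1$. Suppose that $v\ge\0$ satisfies
\begin{equation}\label{eq:obst}
(1-\eta)v_i\le(1-v_i)(Mv)_i\qquad\text{whenever }v_i>\eta .
\end{equation}
Then $\max_iv_i\le\Psi_\ell(\eta)$.
\end{lem}
\textit{Proof:} If $v_i>\eta$, then \eqref{eq:obst} forces $v_i<1$ and
\begin{equation}\label{eq:gain}
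(Mv)_i\ge v_i+\frac{v_i(v_i-\eta)}{1-v_i}>v_i+(v_i-\eta)^2 .
\end{equation}
Draw an arrow from $i$ to $j\neq i$ if $K_{ij}>0$ and $v_i\le\eta+\sqrt{\kappa v_j}$. Fix $i_0$, and let $S$ consist of $i_0$ and all vertices reachable from it by arrows.

Suppose that $v_i>\eta$ throughout $S$. If $i\in S$, $j\notin S$, and $K_{ij}>0$, there is no arrow from $i$ to $j$, so $\kappa v_j<(v_i-\eta)^2$. Hence $\sum_{j\notin S}M_{ij}v_j\le(v_i-\eta)^2$. By \eqref{eq:gain}, $M_{SS}v_S\gg v_S\gg\0$. This contradicts $\rho(M)\le1$.

So a path of arrows leads from $i_0$ to a vertex $j$ with $v_j\le\eta$. Reversed, it is a path of the transmission graph, and it therefore has at most $\ell$ vertices. Applying the defining inequality of the arrows along it gives $v_{i_0}\le\Psi_\ell(\eta)$.~$\square$

\medskip
\noindent\textit{Part 1: The excess.}
By comparison, we may assume $z(0)=\bar z$. Take $y$, $u$, and $K'$ from Lemma~\ref{lem:above}, and $\omega_k$ from Lemma~\ref{lem:ref}. Fix $t>0$, and put
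\[
\eta=\phi(t)\in(0,1),\qquad c_i=\max_{0\le s\le t}\frac{y_i(s)}{\phi(s)}\ge1 .
\]
Then $y(s)\le\phi(s)c$ for all $s\le t$, negative times included. So $u(s)\le\omega_k(s)K'c$ on $[0,t]$.

Suppose that $c_i>1$. The maximum is then attained at some $s\in(0,t]$, where $y_i=c_i\phi$ and $\dot y_i\ge c_i\dot\phi$. At this time, \eqref{eq:ref} and \eqref{eq:y} give
\[
c_i\big[(1-\phi)\omega_k-\phi\big]\le(1-c_i\phi)\,\omega_k\,(K'c)_i-c_i\phi .
\]
The function $a\mapsto(1-c_ia)/(1-a)$ decreases on $[0,1)$, and $\eta\le\phi(s)<1$. Therefore
\[
c_i\le\frac{1-c_i\phi(s)}{1-\phi(s)}(K'c)_i\le\frac{1-c_i\eta}{1-\eta}(K'c)_i .
\]
Thus $v=\eta c$ satisfies \eqref{eq:obst} with $M=K'$. Since $x(t)-\tilde x\le y(t)\le v$, Lemma~\ref{lem:path} proves (i).

\medskip
\noindent\textit{Part 2: The deficit.}
Put
\begin{equation}\label{eq:v}
\eta=1-e^{-L\tau/t},\qquad x'=\xi((1-\eta)K)\le\tilde x,\qquad v_i=\frac{\tilde x_i-x'_i}{1-x'_i}\in[0,1).
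\end{equation}
By Lemma~\ref{lem:below}, $\tilde x-x(t)\le\tilde x-x'\le v$. The matrix $M=(1-\eta)K(I-\diag x')$ has the same spectrum as $(I-\diag x')(1-\eta)K$. So $\rho(M)\le1$ by Lemma~\ref{lem:eq}.

The two equilibrium equations and the identity $1-\tilde x_i=(1-x'_i)(1-v_i)$ give
\[
(Mv)_i=\frac{(1-\eta)\tilde x_i}{1-\tilde x_i}-\frac{x'_i}{1-x'_i}
=\eta+\frac{v_i-\eta}{(1-x'_i)(1-v_i)} .
\]
If $v_i>\eta$, this is at least $\eta+(v_i-\eta)/(1-v_i)=(1-\eta)v_i/(1-v_i)$. So \eqref{eq:obst} holds, and (ii) follows from Lemma~\ref{lem:path} and $\eta\le L\tau/t$.

Finally, for $L\ge2$ we have $\phi(t)\le L\tau/t$ by Lemma~\ref{lem:ref}. If $L\tau/t\le\kappa$, then \eqref{eq:Psi} gives \eqref{eq:main}. Otherwise the right side of \eqref{eq:main} exceeds one, because $\kappa\ge1$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:sharp}}
The upper bounds follow from Theorem~\ref{thm:rate}, Lemma~\ref{lem:ref}, and \eqref{eq:Psi}.

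For the lower bounds, label a longest path of $\mathcal G$ as $1\to\dots\to\ell$. For $R\ge1$, define a model $\mathcal C(R)\in\mathcal M$ with all healing rates equal to $\delta$, as follows. Group $1$ and $k$ resources obey \eqref{eq:ref}, with $x_1=\omega_0$. For $2\le i\le\ell$,
\[
\dot x_i=\delta\big[(1-x_i)(x_i+\kappa\zeta_i)-x_i\big].
\]
Here $\zeta_i=x_{i-1}$ if $k=0$. If $k\ge1$, then $\zeta_i$ is a further resource, with $\dot\zeta_i=\mu(x_{i-1}-\zeta_i)$. The remaining groups have no links.

Let $g(a)\in[0,1)$ solve $g^2=\kappa a(1-g)$. The function $g$ is increasing, and $g(a)\sim\sqrt{\kappa a}$ as $a\to0$. Its $(\ell-1)$-fold iterate is therefore asymptotic to $\kappa(a/\kappa)^\gamma$. In $\mathcal C(R)$, we have $\tilde x_1=1-1/R$ and $\tilde x_i=g(\tilde x_{i-1})$ for $2\le i\le\ell$.

\medskip
\noindent\textit{Part 1: The excess.}
Start $\mathcal C(1)$ at $\bar z$. Then $\tilde x=\0$ and $x_1=\phi$. The solution is nonincreasing, so $\zeta_i\ge x_{i-1}$ and $x_i^2\ge\kappa\zeta_i(1-x_i)$. Hence $x_i\ge g(x_{i-1})$. Since $\phi\sim\tau/t$, we get $x_\ell(t)\ge(1-o(1))\kappa(\tau/(\kappa t))^\gamma$.

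\medskip
\noindent\textit{Part 2: The deficit.}
Fix $h\in(0,L)$. For large $t$, put $\lambda=(L-h)/t$ and $R=1+\lambda\tau$, and start $\mathcal C(R)$ at $e^{-L}\tilde z$. Define
\[
\hat\omega_r(s)=\tilde x_1e^{\lambda s-L}(1+\lambda/\mu)^{k-r}\quad(0\le r\le k),\qquad a_1=\hat\omega_0(t),\qquad a_i=g(a_{i-1}).
\]
As $t\to\infty$, we have $\tilde x_1\sim(L-h)\tau/t$ and $a_i/\tilde x_i\to\exp(-2^{1-i}h)>e^{-L}$.

Consider the curve with components $\hat\omega_r(s)$, with the constants $x_i=a_i$ for $2\le i\le\ell$, and with zero in the remaining groups. If $k\ge1$, also set $\zeta_i=a_{i-1}$. We have $(1+\lambda/\delta)(1+\lambda/\mu)^k\ge R$, and $\hat\omega_0\le a_1$ on $[0,t]$. So for large $t$ this curve is a supersolution in $\mathcal D$ on $[0,t]$, and it starts above $e^{-L}\tilde z$. Consequently,
\[
\tilde x_\ell-x_\ell(t)\ge\tilde x_\ell-a_\ell\sim(1-e^{-\gamma h})\,\kappa\Big(\frac{(L-h)\tau}{\kappa t}\Big)^\gamma .
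\]
This gives the lower bound $c_L$. Taking $h=\sqrt L$ shows that $c_L\to1$.

\medskip
\noindent\textit{Part 3: Irreducible models.}
Let $\mathcal G$ be strongly connected. In the variables $w_r=2^{-r}\omega_r$, the series of resources has flow rates $\mu/2$ and decay rates at least $\mu/2$. So we may assume that all $\delta_j^w>0$.

For small $\varepsilon>0$, replace $\kappa$ by $\kappa-n\varepsilon$ in $\mathcal C(R)$. Then add $\delta\varepsilon$ to $\beta_{ij}$ whenever $i=j$ or $j\to i$ is an edge of $\mathcal G$. The new model lies in $\mathcal M$, and its matrix $B_f$ is irreducible. It has $K_{11}=R+\varepsilon$, so Lemma~\ref{lem:eq} gives $\tilde x_1\ge1-1/(R+\varepsilon)>0$. By \cite[Theorem~1]{Pare}, the healthy state attracts all of $\mathcal D$ when $B_f$ is irreducible and $\rho(D_f^{-1}B_f)\le1$. Hence the new model has $\rho(D_f^{-1}B_f)>1$.

As $\varepsilon\to0$, every limit point of the greatest equilibria is an equilibrium of $\mathcal C(R)$ with $x_1\ge1-1/R$. The only such equilibrium is the greatest one. So the equilibria and the initial states converge, and hence so do the solutions at each fixed time. The lower bounds of Parts 1 and 2 therefore hold for the restricted suprema.~$\square$

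\subsection*{Proof of Theorem~\ref{thm:endemic}}
For $t>0$ we have $x(t)\ll\1$. So a solution obeys a linear system whose matrix is Metzler and has the off-diagonal pattern of $B_f$. By irreducibility, every nonzero solution satisfies $z(t)\gg\0$ for $t>0$.

\medskip
\noindent\textit{Part 1: Drainage holds.}
Let $v\gg\0$ be a Perron vector of $D_f^{-1}B_f$. For small $\varepsilon>0$, the point $(x,w)=\varepsilon v$ has $F(x,w)\gg\0$. Then $w\le H^{-1}C_wx$, and so $x\le(I-X)Kx$. Lemma~\ref{lem:eq} gives $\tilde x\gg\0$. By irreducibility, no row of $H^{-1}C_w$ vanishes. Hence $\0\ll\tilde z\ll\bar z$.

Along any solution, $w$ is bounded. So there is $\theta<1$ with $\limsup x_i\le\theta$ for all $i$, and then $\limsup w\le\theta H^{-1}C_w\1$. Thus $\0\ll z(t)\le\bar z$ at some finite time for every nonzero solution, and this point lies in some $\mathcal D_L$.

By Lemma~\ref{lem:profile} and Theorem~\ref{thm:rate}, $x\to\tilde x$ uniformly over initial states in $\mathcal D_L$. Since $s(-H)<0$, also $w\to\tilde w$ uniformly. This proves attraction, and hence uniqueness. The set $\mathcal D_L$ is a neighborhood of $\tilde z$, so uniform attraction and continuous dependence on the initial state give stability.

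\medskip
\noindent\textit{Part 2: Drainage fails.}
Let $U\ne\emptyset$ be the set of resources from which no decaying resource can be reached. There is no decay in $U$, and no flow leaves it. So $W=\sum_{j\in U}w_j$ satisfies $\dot W=c^\top z$ for some $c\ge\0$, and $c\neq\0$ by irreducibility. The resources outside $U$ drain and receive no flow from $U$, so their contamination stays bounded.

Suppose that the nondecreasing function $W$ is bounded along a nonzero solution. Then that solution has an $\omega$-limit point, at which $W>0$. Along the solution through this point, $W$ is constant. But that solution is strictly positive for $t>0$, so $\dot W>0$. This contradiction shows that $W\to\infty$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:recip}}
\noindent\textit{Part 1: The quadratic mean of the excess.}
We may assume $z(0)=\bar z$ and use Lemma~\ref{lem:above}. Put $N(t)=\|y(t)\|_2$. The matrix $K'$ is self-adjoint for the weights $\pi$, so its operator norm is $R_*\le1$. Hence
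\begin{equation}\label{eq:u}
\|u(t)\|_2\le R_*\,\E N(t-\Theta_k).
\end{equation}
For a scalar input $a\ge0$, the solution of $\dot Y=\delta[(1-Y)a-Y]$ with $Y(0)=1$ is
\[
\mathcal Y[a](t)=e^{-\delta t}+\int_0^t\delta e^{-\delta(t-s)}\Big(1-e^{-\delta\int_s^ta}\Big)ds .
\]
By \eqref{eq:y}, $y_i\le\mathcal Y[u_i]$.

The function $q\mapsto(1-e^{-\sqrt q})^2$ is concave, because its derivative $e^{-\sqrt q}(1-e^{-\sqrt q})/\sqrt q$ decreases. So Jensen's inequality gives $\|(1-e^{-v_i})_i\|_2\le1-e^{-\|v\|_2}$ for $v\ge\0$. Combining this with Minkowski's inequality and \eqref{eq:u}, we obtain
\[
N\le\mathcal Y\big[R_*\E N(\cdot-\Theta_k)\big],\qquad\text{whereas}\qquad
\phi_{R_*}=\mathcal Y\big[R_*\E\phi_{R_*}(\cdot-\Theta_k)\big].
\]
Here both functions equal one at negative times. For any two inputs, $\mathcal Y[a](t)-\mathcal Y[b](t)\le\delta\int_0^t(a-b)^+$. Thus $\Delta(t)=\sup_{s\le t}(N(s)-\phi_{R_*}(s))^+$ satisfies $\Delta(t)\le\delta\int_0^t\Delta$. Gr\"onwall's inequality gives $N\le\phi_{R_*}$, and comparison gives $\phi_{R_*}\le\phi$.

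\medskip
\noindent\textit{Part 2: The cubic mean of the excess.}
Multiply \eqref{eq:y} by $y_i(1+y_i)/\delta$. Since $\dot y_i\le0$ and $y_i\le1$, we get
\[
2y_i\dot y_i/\delta+y_i^3\le y_iu_i-y_i^2 .
\]
Sum with weights $\pi_i$, and apply the Cauchy--Schwarz inequality and \eqref{eq:u}:
\[
\frac1\delta\frac{d}{dt}N^2+\|y\|_3^3\le N(t)\big[\E N(t-\Theta_k)-N(t)\big].
\]
The bracket is nonnegative. With $\omega_r$ as in Lemma~\ref{lem:ref}, its integral over $[s,t]$ is at most
\[
\E\int_{s-\Theta_k}^sN\le\int_0^\infty\Pr(\Theta_k>a)\,\phi(s-a)\,da=\frac1\mu\sum_{r=1}^k\omega_r(s).
\]
The equality holds because $\mu\Pr(\Theta_k>a)$ is the sum of the densities of $\Theta_1,\dots,\Theta_k$. Since $y$ is nonincreasing, Lemma~\ref{lem:ref} now gives, for $0<s<t$,
\[
(t-s)\|y(t)\|_3^3\le\phi(s)\Big[\frac{\phi(s)}\delta+\frac1\mu\sum_{r=1}^k\omega_r(s)\Big]\le2\tau\psi(s)^2\le\frac{8\tau^3}{s^2}.
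\]
Taking $s=2t/3$ yields $\|y(t)\|_3^3\le54\tau^3/t^3$. This completes (i).

\medskip
\noindent\textit{Part 3: The deficit.}
Take $\eta$, $x'$, and $v$ from \eqref{eq:v}. By Lemma~\ref{lem:below}, it suffices to prove $\|\tilde x-x'\|_3\le\eta$. Put $\pi'_i=\pi_i(1-x'_i)$. We claim that
\begin{equation}\label{eq:picone}
\sum_i\pi'_i\,v_i^2\,\frac{v_i-\eta}{1-v_i}\le0 .
\end{equation}
Let $S$ be the support of $x'$, and $Z$ its complement. Then $K_{ZS}=0$, and $K_{SZ}=0$ by reciprocity. We treat the two sets separately.

On $Z$ we have $v=\tilde x$ and $\pi'=\pi$, and Lemma~\ref{lem:eq} gives $\rho((1-\eta)K_{ZZ})\le1$. By self-adjointness,
\[
(1-\eta)\sum_{i\in Z}\frac{\pi_i\tilde x_i^2}{1-\tilde x_i}=(1-\eta)\sum_{i\in Z}\pi_i\tilde x_i(K\tilde x)_i\le\sum_{i\in Z}\pi_i\tilde x_i^2 .
\]
So the part of the sum \eqref{eq:picone} over $Z$ is nonpositive.

On $S$ we use a variant of the symmetrization of Brezis and Oswald \cite{BO}. Put $a_i=x'_i/\tilde x_i\in(0,1]$ and $c_{ij}=\pi_iK_{ij}\tilde x_i\tilde x_j=c_{ji}$. The function $\chi(a)=(1-a)^2/a$ decreases on $(0,1]$, so
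\[
\sum_{i,j\in S}c_{ij}\chi(a_i)(a_i-a_j)=\frac12\sum_{i,j\in S}c_{ij}\big(\chi(a_i)-\chi(a_j)\big)(a_i-a_j)\le0 .
\]
The two equilibrium equations give
\[
\sum_{j\in S}c_{ij}(a_i-a_j)=\pi_i\tilde x_ix'_i\Big[\frac1{1-\tilde x_i}-\frac1{(1-\eta)(1-x'_i)}\Big]
=\frac{\pi_i\tilde x_ix'_i\,(v_i-\eta)}{(1-\eta)(1-x'_i)(1-v_i)} .
\]
Since $\tilde x_ix'_i\chi(a_i)=(1-x'_i)^2v_i^2$, the part of \eqref{eq:picone} over $S$ is nonpositive too. This proves the claim.

For every $v_i<1$, we have $(v_i-\eta)/(1-v_i)\ge(v_i-\eta)/(1-\eta)$. So \eqref{eq:picone}, H\"older's inequality, and $\sum_i\pi'_i\le1$ give
\[
\sum_i\pi'_iv_i^3\le\eta\sum_i\pi'_iv_i^2\le\eta\Big(\sum_i\pi'_iv_i^3\Big)^{2/3}.
\]
Therefore $\|\tilde x-x'\|_3^3\le\sum_i\pi'_iv_i^3\le\eta^3$.~$\square$

\subsection*{Proof of Proposition~\ref{prop:time}}
Put $t_0=(1-r)/r$, and let $\pi$ be uniform. By Theorem~\ref{thm:recip}, the mean excess is at most $1/(1+t)$, which is at most $r$ for $t\ge t_0$. The mean excess equals $1/(1+t)$ if $B\1=\1$ and $x(0)=\1$. So $t_0$ cannot be reduced.

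It remains to bound the deficit. By comparison, we may lower the initial state to $x_i(0)=\min(r,\tilde x_i)$, so that $x(t)\le\tilde x$. The support of $\tilde x$ has no links to its complement, and we restrict all vectors and matrices to it. If the support is empty, there is nothing to prove. Define
\[
q_i=\frac{\tilde x_i}{x_i}-1\ge0,\qquad g_i=(1-\tilde x_i)^{-1/2},\qquad b_i=2(g_i-1),\qquad
P_{ij}=\frac{\beta_{ij}\tilde x_j}{g_i^2\tilde x_i},\qquad \nu_i=\frac{g_i^2\tilde x_i^2}{n}.
\]
The matrix $P$ is stochastic, and $\nu_iP_{ij}=\nu_jP_{ji}$. Also $b_i\ge g_i-1/g_i=g_i\tilde x_i$, so $\tilde x_i\le b_i$ and $\nu_i\le b_i^2/n$. Initially, $q(0)\le t_0\tilde x$.

Differentiating $q_i$ and applying Jensen's inequality, we find
\[
\dot q_i=(1+q_i)-(1+q_i)(1+g_i^2q_i)\sum_j\frac{P_{ij}}{1+q_j}
\le(1+q_i)-\frac{(1+g_iq_i)^2}{1+(Pq)_i}\le(Pq)_i-q_i-b_iq_i .
\]
The last step uses $a^2/c\ge2a-c$ for $c>0$. Hence $q(t)\le t_0e^{tA}\tilde x$, where $A=P-I-\diag(b)$ is Metzler and $A\1=-b$.

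Put $\Phi(t)=\nu^\top e^{tA}\1$. Let $Y_s$ be the Markov chain with generator $P-I$, for which $\nu$ is an invariant measure. The Feynman--Kac formula and Jensen's inequality in time give
\[
\Phi(t)=\sum_i\nu_i\,\E_i\exp\Big(-\int_0^tb_{Y_s}\,ds\Big)\le\sum_i\nu_ie^{-tb_i}\le\sup_{a\ge0}a^2e^{-ta}=\frac{4}{e^2t^2}.
\]
Since $A$ is self-adjoint for $\nu$, the function $\Phi$ is a nonnegative combination of exponentials $e^{-\lambda t}$ with $\lambda\ge0$. The inequality $\lambda e^{-\lambda t/3}\le3/(et)$ then gives
\[
-\dot\Phi(t)\le\frac3{et}\,\Phi(2t/3)\le\frac{27}{e^3t^3}.
\]
Now $(\tilde x_i-x_i)^2=\tilde x_i^2q_i^2/(1+q_i)^2\le n\nu_iq_i/4$. Using $\tilde x\le\1$ and $\tilde x\le b$, we obtain, for $t\ge t_0$,
\[
\|\tilde x-x(t)\|_2^2\le\frac{t_0}4\min\{\Phi(t),-\dot\Phi(t)\}\le\min\Big\{\frac1{e^2t_0},\ \frac{27}{4e^3t_0^2}\Big\}.
\]

We compare this with $r^2=(1+t_0)^{-2}$. If $t_0\ge2$, the second term is at most $r^2$, since $27/(4e^3)<4/9$. If $1\le t_0\le2$, the first term is at most $r^2$, since $e^{-2}<2/9$. If $t_0\le1$, then $q(t)\le t_0e^{tA}\1\le\1$, so $\tilde x_i-x_i(t)\le1/2\le r$ for every $i$. In each case the mean deficit is at most $r$.~$\square$

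\end{document}
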